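# The Singularity Degree of Shor Relaxations for 0–1 Programs with Sparse-plus-Low-Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu showed that the Shor relaxation of a nonempty binary set in $n$ variables has singularity degree at most one under linear constraints, and can have singularity degree $n$ under quadratic constraints. We determine the exact transition between these cases in terms of sparsity and rank. Suppose that the quadratic part of each constraint is the sum of a form supported on a graph $G$, with arbitrary diagonal, and a form in $r$ linear functions shared by all constraints. If $G$ has $\kappa$ components, the largest singularity degree of a nonempty Shor relaxation of this type is
$$\min\{n,\ n-\kappa+3r+1\}.$$
For every $G$ and $r$, we construct a binary-feasible system of equations with bounded integer coefficients that attains this value. In particular, diagonal-plus-rank-$r$ constraints have singularity degree at most $3r+1$, whatever the numbers of variables and constraints. The resulting Hölder exponent $2^{-(3r+1)}$ is best possible for $n\ge 3r+2$. For linear constraints and a diagonal-plus-rank-$r$ objective, the optimal set of the relaxation has singularity degree at most $2r+2$, which is sharp for $r\geq1$ and $n\ge 3r+2$.

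## 1 Introduction

The Shor relaxation [8] of a 0–1 program linearizes each constraint over a positive semidefinite (PSD) matrix of order $n+1$. The identities $x_i^2=x_i$ become the *arrow constraints*. When the relaxation has no Slater point, facial reduction [2] passes to successively smaller faces of the cone. The least number of steps that restores strict feasibility is the singularity degree. If this number is $d$, a bounded point with residual $\varepsilon$ lies within $O(\varepsilon^{2^{-d}})$ of the feasible set [9].

Hu [4] proved that linear constraints give $d\le1$, and used a Vandermonde transformation to construct quadratic equations with $d=n$. That construction involves the squares of $n$ independent dense linear forms. This leaves open how much quadratic structure a bound independent of $n$ can tolerate, and how little is needed to reach $n$. We answer both questions for constraints whose quadratic parts combine a sparsity graph $G$ with $r$ common linear forms. Let $\rho(G)$ be the number of edges in a spanning forest of $G$.

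We first prove that every nonempty relaxation in this class has singularity degree at most $\min\{n,\rho(G)+3r+1\}$. Any number of equations and inequalities is allowed, with arbitrary linear parts and no convexity assumption. The case $\rho(G)=r=0$ recovers the one-step bound of [4]. The proof uses a potential defined on decompositions of the space of linear forms on the current face. A step that fails to lower the potential is either followed by a step that lowers it by at least two, or can be merged with its successor.

We then construct a system attaining the bound for every $G$ and $r$. Each forest edge contributes one step, and each common linear form contributes three. Every equation has at most six variables and integer coefficients of absolute value at most $18$. Singularity degree $n$ therefore occurs on every connected graph. For the edgeless graph, it occurs exactly when $r\ge (n-1)/3$.

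Three further results concern the numerical and algorithmic consequences drawn in [4]. If $G$ has at least $3r+2$ components, including $r+1$ isolated vertices, the error-bound exponent given by our theorem is optimal. With linear constraints and a diagonal-plus-rank-$r$ objective, where $r\ge1$ and $n\ge 3r+2$, the worst-case singularity degree of the optimal set is $2r+2$. Finally, one rank-one quadratic equation makes testing Slater's condition at least as hard as the sum-of-square-roots problem. Without that equation, a linear program suffices [4].

**Relation to previous work.** The closest results are those of Hu [4, 5]. In [5], the Shor relaxation of $Ax=b$ is strengthened by the RLT equations $AX=bx^T$. Its worst-case singularity degree is shown to be $\min\{m,n-m\}$ when $0<m=\operatorname{rank}A<n$. That class admits no further constraints, and neither its bound nor ours contains the other. Lemma 3.3 of [5] also merges two facial-reduction steps, under the different hypothesis that the affine equations already imply the span of the first face.

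Lourenço, Muramatsu, and Tsuchiya [7] bound the number of steps through partial polyhedrality. Their bound depends only on the cone, and so grows with $n$ here. Tanigawa [10] studied singularity degree as a graph parameter for PSD matrix completion, where it is at most one exactly for chordal graphs. Our constraints may couple different entries, and then even trees give degree $n$. Working modulo the variables used in earlier steps, as we do in Section 3, has a precedent in [10, Lemma 4.2]. Like the example in [4], our construction uses the repeated-squaring pattern of Sturm [9, Example 2].

**Organization.** Section 2 describes facial reduction in terms of quadratic polynomials. Section 3 proves the upper bound, and Section 4 gives the matching construction. Section 5 treats error bounds, optimal sets, and the recognition of Slater's condition.

## 2 Preliminaries

### 2.1 Notation

Matrices in $\mathbb S^{n+1}$ are indexed by $0,\dots,n$. We identify a polynomial $f$ of degree at most two with the symmetric matrix $F$ for which $f(x)=\binom1x^TF\binom1x$, and write $\langle f,Y\rangle:=\operatorname{trace}(FY)$. The *quadratic part* of $f$ is its homogeneous part of degree two.

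For a subspace $V\subseteq\mathbb R^n$, let $V^*$ be the space of linear forms on $V$. For a subspace $U\subseteq V^*$, let $\operatorname{Sym}(U)$ be the span of all products of two members of $U$. A quadratic form $H$ on $V$ is also viewed as a symmetric linear map $V\to V^*$. Its range is the annihilator of its kernel, and lies in $U$ if $H\in\operatorname{Sym}(U)$.

### 2.2 Shor relaxations with sparse-plus-low-rank constraints

Let $n\ge1$, and consider the system
$$
x\in\{0,1\}^n,\qquad f_j(x)=0\quad(j=1,\dots,m),\qquad g_k(x)\le0\quad(k=1,\dots,q),
\tag{1}
$$
in which all polynomials have degree at most two. As in [4], inequalities receive nonnegative slacks, and the Shor relaxation is
$$
\mathcal S:=\left\{(Y,s)\in\mathbb S^{n+1}_+\times\mathbb R^q_+\ \middle|\
\begin{aligned}
&Y_{00}=1,\quad \langle x_i^2-x_i,Y\rangle=0\ \ \forall i,\\
&\langle f_j,Y\rangle=0\ \ \forall j,\quad \langle g_k,Y\rangle+s_k=0\ \ \forall k
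\end{aligned}\right\}.
\tag{2}
$$
We assume throughout that $\mathcal S\neq\emptyset$. The upper bounds do not require (1) to have a solution.

Let $G$ be a graph on $\{1,\dots,n\}$ with $\kappa$ components, so that $\rho(G)=n-\kappa$. For an integer $r\ge0$, we say that (1) has **type $(G,r)$** if there is one matrix $A\in\mathbb R^{r\times n}$ such that the quadratic part of every constraint can be written as
$$
x^TSx+(Ax)^TM(Ax).
\tag{3}
$$
Here $S$ and $M$ are symmetric and may depend on the constraint, and $S_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. For edgeless $G$, we call the system *diagonal-plus-rank-$r$*.

### 2.3 Facial reduction and singularity degree

Only the normalization equation in (2) has a nonzero right-hand side. Exposing vectors are therefore drawn from the linear space
$$
\mathcal W:=\Big\{(W,\gamma)\ \Big|\ W-\sum_k\gamma_kg_k\in\mathcal I\Big\},
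\qquad
\mathcal I:=\operatorname{span}\big(\{x_i^2-x_i\}_i\cup\{f_j\}_j\big).
$$

Since $Y_{00}=1$ on $\mathcal S$, every face of the product cone containing $\mathcal S$ is given by
$$
\operatorname{range}Y\subseteq\operatorname{span}\Big\{\tbinom1x\ \Big|\ x\in L\Big\},\qquad s_k=0\quad(k\in J),
$$
for a nonempty affine subspace $L\subseteq\mathbb R^n$ and a set $J\subseteq\{1,\dots,q\}$. We denote this face by $(L,J)$. If $f$ vanishes on $L$, then $\langle f,Y\rangle=0$ throughout the face.

A *facial-reduction step* at $(L,J)$ uses a pair $(W,\gamma)\in\mathcal W$ with $W\ge0$ on $L$ and $\gamma_k\ge0$ for $k\notin J$. It passes to
$$
L':=\{x\in L\mid W(x)=0\},\qquad J':=J\cup\{k\mid\gamma_k>0\},
$$
and is required to change the face. The new face still contains $\mathcal S$. A step exists unless $(L,J)$ is the minimal face containing $\mathcal S$ [2]. The *singularity degree* $\operatorname{sd}(\mathcal S)$ is the least number of steps from $(\mathbb R^n,\emptyset)$ to the minimal face.

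Let $V$ and $V'$ be the direction spaces of $L$ and $L'$, and let $H$ be the quadratic part of $W$ restricted to $V$. Any $\bar x\in L'$ minimizes $W$ on $L$ with value zero. Hence
$$
W(\bar x+h)=H(h)\quad(h\in V),\qquad H\succeq0,\qquad V'=\ker H.
\tag{4}
$$

We use Sturm's error bound [9]; see [6] for a version covering products of symmetric cones. Let $\operatorname{res}(Z)$ be the norm of the residual of the affine equations in (2). For every bounded subset $B$ of the product cone, there is a constant $c$, depending on $B$ and the system, such that
$$
\operatorname{dist}(Z,\mathcal S)\le c\,\operatorname{res}(Z)^{\theta}\quad(Z\in B),\qquad \theta=2^{-\operatorname{sd}(\mathcal S)}.
\tag{5}
$$

## 3 The Shor relaxation of a system of type $(G,r)$

### 3.1 Merging two steps

A step that only fixes coordinates can sometimes be absorbed into the next one. This is the only part of the upper bound that uses binarity.

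**Lemma 3.1.** *Let $(W_1,\gamma^1)$ and $(W_2,\gamma^2)$ give consecutive steps*
$$(L_0,J_0)\to(L_1,J_1)\to(L_2,J_2),$$
*and let $V_0$ be the direction space of $L_0$. Suppose that the quadratic parts of $W_1$ and $W_2$ on $V_0$ are, respectively,*
$$
\sum_{i\in I}a_ix_i^2\qquad\text{and}\qquad K^++\sum_{i\in I}c_ix_i^2,
$$
*where $I$ may be empty, all $a_i>0$, and $K^+$ is PSD on $V_0$. Then a single step leads from $(L_0,J_0)$ to $(L_2,J_2)$.*

*Proof.* Fix $\bar x\in L_2$. By (4),
$$L_1=\{x\in L_0\mid x_i=\bar x_i\ (i\in I)\}.$$
For $i\in I$ and feasible $Y$, it follows that $\langle x_i,Y\rangle=\bar x_i$ and $\langle x_i^2,Y\rangle=\bar x_i^2$. The arrow constraint gives $\bar x_i\in\{0,1\}$. Thus $x_i^2-x_i$ takes the value $h_i^2\pm h_i$ at $\bar x+h$.

The linear part of $h\mapsto W_2(\bar x+h)$ vanishes on the direction space of $L_1$. On $V_0$, it is therefore a combination of the $h_i$ with $i\in I$. We cancel it by adding multiples of the corresponding polynomials $x_i^2-x_i$. This gives $(\widetilde W,\gamma^2)\in\mathcal W$ with
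$$
\widetilde W(\bar x+h)=K^+(h)+\sum_{i\in I}\tilde c_ih_i^2\qquad(h\in V_0).
$$
For large $\lambda>0$, the polynomial $\widetilde W+\lambda W_1$ is nonnegative on $L_0$, and its zero set there is $L_2$. The vector $\gamma^2+\lambda\gamma^1$ is positive on $J_1\setminus J_0$ and agrees with $\gamma^2$ outside $J_1$. This pair gives the required step. $\square$

### 3.2 A potential for facial reduction

Let $\mathcal Q$ be the span of the forms $x_i^2$ and the quadratic parts of the constraints. It contains the quadratic part of every exposing polynomial.

A *splitting* of a subspace $V\subseteq\mathbb R^n$ consists of a *core* $C\subseteq V^*$ and a finite family of *blocks* $U_b\subseteq V^*$. These are subspaces satisfying the following conditions:

1. Each block is nonzero and is spanned by restrictions of coordinate functions.
2. $C+\sum_bU_b=V^*$.
3. Every form in $\mathcal Q$ restricts to a member of $\operatorname{Sym}(C)+\sum_b\operatorname{Sym}(U_b)$.

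The sums need not be direct. The *defect* and the *potential* of the splitting are the nonnegative integers
$$
\nu:=\dim C+\sum_b\dim U_b-\dim V,
\qquad
\Phi:=\dim C+\sum_b(\dim U_b-1)+2\nu .
$$

Fix a splitting, and consider a PSD form on $V$ written as
$$
H=H_0+\sum_{b\in T}H_b,\qquad H_0\in\operatorname{Sym}(C),\qquad 0\ne H_b\in\operatorname{Sym}(U_b).
\tag{6}
$$
Let $V':=\ker H$, and let a prime denote restriction to $V'$. Set $U:=\sum_{b\in T}U_b$ and
$$
\begin{aligned}
t&:=\dim C+\sum_{b\in T}\dim U_b-\dim(C+U),\\
\beta&:=\sum_{b\in T}(\dim U_b-1),\\
\eta&:=(\dim C-\dim C')+\sum_{b\notin T}(\dim U_b-\dim U_b').
\end{aligned}
$$

**Lemma 3.2.** *In this setting, the following statements hold.*

*(a) $\dim U'\le t+\beta$.*

*(b) If $t=0$, every summand in (6) is PSD.*

*(c) If $t+\beta\ge1$, then $V'$ has a splitting of potential at most $\Phi-t-1$.*

*(d) If $t=\beta=0$, then $C'$ and the nonzero spaces $U_b'$, $b\notin T$, form a splitting of $V'$ of potential at most $\Phi-\eta$.*

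*Proof.* For $h\in V'$, the tuple $(H_0h,(H_bh)_{b\in T})$ lies in the kernel of the summation map
$$C\times\prod_{b\in T}U_b\to V^*.$$
This kernel has dimension $t$. Hence $\{h\in V'\mid H_bh=0\ (b\in T)\}$ has codimension at most $t$ in $V'$. The ranges of the $H_b$ annihilate this subspace, so their restrictions to $V'$ span a space of dimension at most $t$. Each range has codimension at most $\dim U_b-1$ in $U_b$. This proves (a).

If $t=0$, the spaces $C$ and $U_b$, $b\in T$, are independent. We can prescribe the values of the forms in one of them while making all forms in the others zero. Evaluating $H$ at such vectors proves (b).

To construct a splitting of $V'$, keep the nonzero spaces $U_b'$, $b\notin T$, as blocks. If $U'\ne0$ and $U'\cap C'=0$, take $C'$ as the core and add $U'$ as one block. Otherwise, take $C'+U'$ as the core. Conditions 1–3 hold in both cases. Moreover, the core and the possible new block contribute at most
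$$
\dim C'+\max\{\dim U'-1,0\}
\tag{7}
$$
to the first two terms of the potential. In the second case, this is because $U'$ is zero or meets $C'$ nontrivially.

The dimensions of the core and the possible new block add up to $\dim(C'+U')$. The kernel of the restriction $V^*\to(V')^*$ is the range of $H$, which lies in $C+U$. Thus
$$
\dim(C+U)-\dim(C'+U')=\dim V-\dim V',
$$
and the new defect is
$$
\nu'=\nu-t-\sum_{b\notin T}(\dim U_b-\dim U_b').
\tag{8}
$$
The contribution of the retained blocks to the second term of the potential does not increase. Combining (a), (7), and (8), we obtain
$$
\Phi'\le\Phi-\eta-2t-\beta+\max\{t+\beta-1,0\}.
$$
This proves (c). If $t=\beta=0$, then $U'=0$ by (a), and (d) follows. $\square$

**Lemma 3.3.** *Let $(L_0,J_0),\dots,(L_d,J_d)$ be a final segment of a shortest facial-reduction sequence, with direction spaces $V_0,\dots,V_d$. If $V_0$ has a splitting of potential $\Phi$, then $d\le\Phi+1$.*

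*Proof.* We use induction on $d$. The claim is clear for $d\le1$. Let $d\ge2$, and let $W_1,W_2$ be the first two exposing polynomials of the segment.

Write the quadratic part of $W_1$ on $V_0$ as in (6). If $t+\beta+\eta\ge1$, Lemma 3.2 gives a splitting of $V_1$ of potential at most $\Phi-1$, and induction applies.

Suppose that $t=\beta=\eta=0$. Restriction to $V_1$ is then injective on $C$ and on every $U_b$ with $b\notin T$. By Lemma 3.2(b), all summands of (6) are PSD, so $V_1\subseteq\ker H_0$. The range of $H_0$ lies in $C$ and vanishes on $V_1$, which forces $H_0=0$. Each block in $T$ is spanned by one coordinate. Hence the quadratic part of $W_1$ on $V_0$ is $\sum_{i\in I}a_ix_i^2$ with all $a_i>0$, where $I$ contains one spanning coordinate for each block in $T$.

Decompose the quadratic part of $W_2$ on the larger space $V_0$ as $K_0+\sum_bK_b$, with $K_0\in\operatorname{Sym}(C)$ and $K_b\in\operatorname{Sym}(U_b)$. Its restriction to $V_1$ is the PSD form
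$$K_0'+\sum_{b\notin T}K_b'.$$
After zero block terms are omitted, this is a decomposition of the form (6) for the splitting in Lemma 3.2(d). Let $t_2$ be its parameter $t$.

If $t_2\ge1$, Lemma 3.2(c) gives a splitting of $V_2$ of potential at most $\Phi-2$. Induction yields $d-2\le\Phi-1$, as required.

If $t_2=0$, then $K_0'$ and all $K_b'$, $b\notin T$, are PSD. Since restriction is injective on $C$ and on these blocks, $K_0$ and these $K_b$ are PSD on $V_0$. The remaining $K_b$ are multiples of the $x_i^2$ with $i\in I$. Lemma 3.1 now merges the two steps, contradicting the minimality of the sequence. $\square$

**Theorem 3.4.** *If a system of type $(G,r)$ has a nonempty Shor relaxation $\mathcal S$, then*
$$
\operatorname{sd}(\mathcal S)\le\min\{n,\ \rho(G)+3r+1\}.
$$

*Proof.* Split $\mathbb R^n$ by taking the row space of $A$ as the core and one coordinate block for each component of $G$. Condition 3 follows from (3). The defect is $\operatorname{rank}A$, so the potential is $\rho(G)+3\operatorname{rank}A$.

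A second splitting has zero core and a single block containing all coordinates. Its potential is $n-1$. Apply Lemma 3.3 to both splittings. $\square$

## 4 High singularity degree from sparse and low-rank equations

### 4.1 Three steps from one square

In this section all constraints are equations with zero constant term. The lift of $x=0$ is feasible, so every $L$ arising in facial reduction is a linear subspace.

For a polynomial $f$ with $f(0)=0$, let $\hat f$ be the quadratic form obtained by replacing each linear monomial $x_i$ by $x_i^2$. We call $\hat f$ the *homogenization* of $f$. The difference $\hat f-f$ is a combination of the polynomials $x_i^2-x_i$.

**Lemma 4.1.** *Let $L$ be the common kernel of linear forms $\ell_1,\dots,\ell_k$. The restrictions to $L$ of the polynomials in $\mathcal I$ that are nonnegative on $L$ are exactly the PSD members of*
$$
\mathcal H(L):=\operatorname{span}\{\hat f_1,\dots,\hat f_m,\hat\ell_1,\dots,\hat\ell_k\}\big|_L .
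$$

*Proof.* Let $W\in\mathcal I$ be nonnegative on $L$. Since $W(0)=0$, its linear part $\ell$ vanishes on $L$, and so is a combination of the $\ell_i$. On $L$ we have $W=\widehat W-\hat\ell$, and $\widehat W$ is a combination of the $\hat f_j$.

Conversely, $\hat f_j$ and $\hat\ell_i-\ell_i$ belong to $\mathcal I$, and their restrictions span $\mathcal H(L)$. $\square$

The coefficient $3$ in Theorem 3.4 can be seen with four variables $u,v,z,w$. Put $p:=u+v-2z$ and $\sigma:=u-v$, and consider
$$
(p+w)^2=0,\qquad p=0.
\tag{9}
$$
Let $Y$ belong to the Shor relaxation of (9). The first equation puts the coefficient vector of $p+w$ in $\ker Y$. The second equation and the arrow constraint then give $\langle w^2,Y\rangle=\langle w,Y\rangle=0$. Thus the coefficient vectors of $w$ and $p$ also lie in $\ker Y$. Finally, the identity
$$
\hat p=u^2+v^2-2z^2=\tfrac12\sigma^2+\tfrac12\,p\,(u+v+2z)
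\tag{10}
$$
and the equality $\langle\hat p,Y\rangle=\langle p,Y\rangle=0$ give
$$
\langle\sigma^2,Y\rangle=0,\qquad\text{and hence}\qquad\langle\sigma,Y\rangle=0.
\tag{11}
$$
One square has led to three successive reductions. The last form $\sigma$ can now serve as the right-hand side of another quadratic equation. We show next that a chain built in this way admits no shortcut.

### 4.2 A construction for every graph and rank

A *link* of length $e\in\{1,2,3\}$ uses $e+1$ distinct variables, named by the first $e+1$ of the letters $u,v,z,w$. It is either *ordinary* or *terminal*, with the following data.

| | Ordinary | Terminal |
|---|---|---|
| Form $\sigma$ | $u-v$ | $2u-v$ |
| Form $p$, if $e\ge2$ | $u+v-2z$ | $3u-3v+z$ |
| Linear equations, if $e\ge2$ | $p=0$ | $v-4u=0,\ \ z-9u=0$ |

The *forms of the link* are, in order,
$$
(\sigma)\ \text{ if }e=1,\qquad(p,\sigma)\ \text{ if }e=2,\qquad(p+w,\ w,\ \sigma)\ \text{ if }e=3 .
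$$
Denote the first form by $y$. Let $\mathcal P$ be the span of the homogenized linear equations, with $\mathcal P=0$ for $e=1$.

**Lemma 4.2.** *A link of length at least two has the following properties.*

*(a) $\hat p\in\mathcal P$.*

*(b) On the plane $p=0$, the space $\mathcal P$ restricts to $\operatorname{span}\{\sigma^2\}$ for an ordinary link, and to $\operatorname{span}\{\sigma u,\sigma v\}$ for a terminal link. In both cases, the PSD members of the restriction are exactly the nonnegative multiples of $\sigma^2$.*

*(c) If $P\in\mathcal P$, $\alpha\in\mathbb R$, and $\alpha p^2+P$ is PSD in $(u,v,z)$, then $P=0$.*

*Proof.* For an ordinary link, (a) is immediate and (b) follows from (10). For a terminal link, $p=(z-9u)-3(v-4u)$ gives (a). On $p=0$,
$$
v^2-4u^2=-\sigma(2u+v),\qquad z^2-9u^2=-9\sigma v .
$$
This gives (b), since a product of two independent linear forms is indefinite.

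For (c), let $\zeta=(1,1,1)$ in the ordinary case and $\zeta=(1,2,3)$ in the terminal case. Both $p$ and $P$ vanish at $\zeta$, so positive semidefiniteness forces $\nabla P(\zeta)=0$. The ordinary generator of $\mathcal P$ has gradient $(2,2,-4)$ there. The terminal generators have the independent gradients $(-8,4,0)$ and $(-18,0,6)$. Hence $P=0$. $\square$

Fix $G$ and $r$, and put
$$
d:=\min\{n,\rho(G)+3r+1\}=1+\rho(G)+\min\{\kappa-1,3r\}.
$$
If $d=1$, take the single equation $x_1=0$. Otherwise, choose a spanning forest of $G$, root each of its $\kappa$ trees, and call one root the *hub*. Form a list of links in two stages.

1. Take a link of length one for each forest edge, with $u$ the endpoint nearer the root. List each edge before the other edges on its path to the root.
2. Append at most $r$ links of total length $\min\{\kappa-1,3r\}$. In each of them, $u$ is the hub. The other variables are roots used by no other link of this stage.

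Let $N$ be the number of links. The last is terminal, and all others are ordinary. A subscript $j$ marks the data of link $j$. The system consists of the linear equations of all links together with
$$
y_j^2=\sigma_{j-1}\qquad(j=1,\dots,N),\qquad\sigma_0:=0.
\tag{12}
$$
For a forest link, $y_j^2$ is supported on an edge of $G$. The remaining $y_j$ can be taken as rows of $A$. Thus the system has type $(G,r)$.

**Theorem 4.3.** *For every graph $G$ on $n\ge1$ vertices and every $r\ge0$, there is a system of equations of type $(G,r)$, satisfied by $x=0$, whose Shor relaxation has singularity degree*
$$\min\{n,\ \rho(G)+3r+1\}.$$
*Each equation has at most six variables and integer coefficients of absolute value at most $18$.*

*Proof.* The assertions about variables and coefficients follow from the table. If $d=1$, the polynomial $x_1^2$ gives a step. By Theorem 3.4, it remains to show that at least $d$ steps are needed when $d\ge2$.

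List the forms of all links in order as $\ell_1,\dots,\ell_{d-1}$. Let $L_k$ be the common kernel of the first $k$ forms, and let $\Lambda_j$ be the common kernel of the forms of links $1,\dots,j$. Set $L_0=\Lambda_0=\mathbb R^n$.

For $j<N$, the space $\Lambda_j$ is described by a partition of the variables into classes. Variables in one class are equal, some classes are zero, and the values of the remaining *free* classes are coordinates on $\Lambda_j$. Indeed, an ordinary link merges the classes of $u,v$, and $z$ if present, and sets the class of $w$, if present, to zero. Our choice of variables gives two facts.

- **(I1)** The variables of link $j$ lie in distinct free classes of $\Lambda_{j-1}$. They are therefore independent on $\Lambda_{j-1}$, and $\ell_1,\dots,\ell_{d-1}$ are linearly independent.
- **(I2)** For $j\ge2$, the forms $y_j$ and $u_{j-1}+v_{j-1}$ are independent on $\Lambda_{j-1}$. The second is twice one class coordinate, whereas the first involves at least two.

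The homogenizations of the equations (12) are $Q_1=y_1^2$ and
$$
Q_j=y_j^2-\sigma_{j-1}(u_{j-1}+v_{j-1})\qquad(j\ge2).
$$
By (10), we also have the following.

- **(I3)** If link $j$ is ordinary, then $Q_j$, the members of $\mathcal P_j$, and the homogenizations of its forms all vanish on $\Lambda_j$.

We claim that, for $1\le k\le d-1$,
$$
\{H\in\mathcal H(L_{k-1})\mid H\succeq0\}=\mathbb R_+\,\ell_k^2\big|_{L_{k-1}} .
\tag{13}
$$
Let $\ell_k$ belong to link $i$. By (I3), a PSD member of $\mathcal H(L_{k-1})$ can be written as
$$
H=R+\sum_{j\ge i}(\alpha_jQ_j+P_j),\qquad P_j\in\mathcal P_j,
\tag{14}
$$
where $R$ is a combination of the homogenizations of those forms of link $i$ that precede $\ell_k$.

We first exclude later links. Suppose that $j>i$ is the largest index with $(\alpha_j,P_j)\ne(0,0)$. By (I3), we have $H=\alpha_jy_j^2+P_j$ on $\Lambda_{j-1}$. If link $j$ has length one, then $P_j=0$ by definition. Otherwise, set $w_j=0$ if this variable is present. Then (I1) and Lemma 4.2(c) give $P_j=0$.

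Now let $\Lambda^-\subseteq L_{k-1}$ be the common kernel of all forms preceding $\sigma_{j-1}$. On $\Lambda^-$, the terms of (14) from links before $j-1$ vanish. Those from link $j-1$ are multiples of $\sigma_{j-1}^2$. Indeed, $Q_{j-1}$ restricts to $\sigma_{j-1}^2$ or to zero, and Lemma 4.2(b) applies to $P_{j-1}$. If $i=j-1$, it also applies to $R$, which is a combination of $\hat p_i$ and $w_i^2$ where these are defined. Hence, for some $c\in\mathbb R$,
$$
H=c\,\sigma_{j-1}^2+\alpha_j\big(y_j^2-\sigma_{j-1}(u_{j-1}+v_{j-1})\big)\quad\text{on }\Lambda^-.
$$
By (I1) and (I2), the forms $\sigma_{j-1}$, $y_j$, and $u_{j-1}+v_{j-1}$ are independent on $\Lambda^-$. Fix the first two at $1$ and $0$, and let the third vary. Nonnegativity of $H$ forces $\alpha_j=0$, a contradiction.

Thus only link $i$ occurs in (14), and we omit its subscript. Its variables are independent on $\Lambda_{i-1}$, where $Q_i=y^2$. There are three cases.

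- If $\ell_k=y$, then $H=\alpha y^2+P$. As above, $P=0$. The form $y^2=Q_i$ belongs to $\mathcal H(L_{k-1})$.
- If the link has length three and $\ell_k=w$, then $w=-p$ on $L_{k-1}$, while $u,v,z$ remain independent. Since $\hat y=\hat p+w^2$, we have $H=\alpha w^2+\widetilde P=\alpha p^2+\widetilde P$ for some $\alpha\in\mathbb R$ and $\widetilde P\in\mathcal P$. Lemma 4.2(c) gives $\widetilde P=0$. The form $w^2=\hat y-\hat p$ belongs to $\mathcal H(L_{k-1})$.
- If the link has length at least two and $\ell_k=\sigma$, then $p$ vanishes on $L_{k-1}$, as does $w$ if present. The forms from this link reduce to the restriction of $\mathcal P$, and Lemma 4.2(b) applies.

This proves (13). By Lemma 4.1, every facial-reduction sequence begins with $L_0,L_1,\dots,L_{d-1}$.

On $L_{d-1}$, the terminal link has $v=2u$, and $u$ is not identically zero by (I1). Therefore
$$
\hat\sigma_N=2u^2-v^2=-2u^2\quad\text{on }L_{d-1}.
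$$
Thus $u^2$ is a nonzero PSD member of $\mathcal H(L_{d-1})$. The face reached after $d-1$ steps is not minimal, and so $\operatorname{sd}(\mathcal S)\ge d$. $\square$

For example, a path on $n\ge3$ vertices with $r=0$ gives
$$
\begin{aligned}
(x_2-x_1)^2&=0,\\
(x_{i+1}-x_i)^2&=x_i-x_{i-1}\qquad(2\le i\le n-2),\\
(2x_n-x_{n-1})^2&=x_{n-1}-x_{n-2}.
\end{aligned}
$$
This system has singularity degree $n$, like the Vandermonde system of [4]. With $n=4$, $r=1$, and no edges, the construction gives
$$
(3u-3v+z+w)^2=0,\qquad v=4u,\qquad z=9u,
$$
which has singularity degree four.

## 5 Error bounds, optimal sets, and Slater's condition

The examples in this section use a lift of rank at most two. Let $\varphi(a):=\sqrt{a(1-a)}$, applied to vectors coordinatewise. For $x\in[0,1]^n$, set
$$
Y[x]:=\binom1x\binom1x^T+\binom0{\varphi(x)}\binom0{\varphi(x)}^T .
$$
This matrix is PSD and satisfies the normalization and arrow constraints. For every linear form $\ell$,
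$$
\langle\ell,Y[x]\rangle=\ell(x),\qquad\langle\ell^2,Y[x]\rangle=\ell(x)^2+\ell(\varphi(x))^2 .
\tag{15}
$$

### 5.1 Sharpness of the Hölder exponent

Sturm's bound need not be tight for a given system. The next result shows that, for a variant of our construction, every step does cost a square root.

**Theorem 5.1.** *Suppose that $G$ has at least $3r+2$ components, at least $r+1$ of which are isolated vertices. Put $d=\rho(G)+3r+1$. Then (5) holds with $\theta=2^{-d}$ for every nonempty Shor relaxation of type $(G,r)$. For some system of equations of this type, satisfied by $x=0$, it fails for every larger $\theta$.*

*Proof.* The first assertion follows from Theorem 3.4. For the second, take the forest links and $r$ links of length three, all of them ordinary. Choose the variables $w_j$ and one further unused variable $x_*$, different from the hub, at isolated vertices. To the linear equations of the links and (12), add
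$$x_*=\sigma_N.$$
If there are no links, this reads $x_*=0$.

For feasible $Y$, induction using (11) and (12) gives $\langle\sigma_j,Y\rangle=0$ for every $j$. Hence row $*$ of $Y$ is zero.

We now construct $x$ from a small parameter $\delta>0$. Set $x_*=\delta_N:=\delta$. Give the value $1/2$ to the hub and to every root, other than $x_*$, that occurs in no link of length three. Process the links in the order $j=N,\dots,1$. When link $j$ is reached, $u$ is its only variable that already has a value, and $u=1/2+O(\delta)$. Set $v:=u-\delta_j$.

If the link has length one, (15) gives $\langle y_j^2,Y[x]\rangle=O(\delta_j^2)$. If it has length three, set $z:=(u+v)/2$ and choose $w\in[0,1/2]$ with
$$
\varphi(w)=2\varphi(z)-\varphi(u)-\varphi(v).
\tag{16}
$$
The right-hand side is nonnegative by concavity, and is $O(\delta_j^2)$ by smoothness near $1/2$. Thus $w\le2\varphi(w)^2=O(\delta_j^4)$. We have $p_j(x)=0$, and (15) gives
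$$\langle y_j^2,Y[x]\rangle=w^2=O(\delta_j^8).$$
In both cases, define $\delta_{j-1}:=\langle y_j^2,Y[x]\rangle$. This number depends only on values already assigned.

The resulting matrix satisfies all equations but one, namely $y_1^2=0$, or $x_*=0$ if $N=0$. Its residual is $\delta_0=O(\delta^{2^{d-1}})$. The entry in row $*$ and the hub column is $(\delta+\varphi(\delta))/2\ge\sqrt\delta/4$. Therefore
$$
\operatorname{dist}(Y[x],\mathcal S)\ge\tfrac14\sqrt\delta,\qquad\operatorname{res}(Y[x])=O\big((\sqrt\delta)^{2^d}\big).
$$
Letting $\delta\to0$ completes the proof. $\square$

### 5.2 Optimal sets under linear constraints

Let the constraints be linear, so that $\operatorname{sd}(\mathcal S)\le1$, and let $f$ be a quadratic objective. Since $\mathcal S$ is compact, $\langle f,Y\rangle$ attains a minimum $f^*$ on it. Let $\mathcal S^*$ be the optimal set, described by adding the equation $\langle f-f^*,Y\rangle=0$ to (2).

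**Theorem 5.2.** *Let $r\ge1$. If the constraints are linear, $\mathcal S\ne\emptyset$, and the quadratic part of $f$ is diagonal-plus-rank-$r$, then $\operatorname{sd}(\mathcal S^*)\le2r+2$. Consequently, for a constant $c$ depending on the instance,*
$$
\operatorname{dist}\big((Y,s),\mathcal S^*\big)\le c\,\big(\langle f,Y\rangle-f^*\big)^{2^{-(2r+2)}}\qquad\big((Y,s)\in\mathcal S\big).
$$
*For $n\ge3r+2$, there is a binary-feasible instance with $\operatorname{sd}(\mathcal S^*)=2r+2$ for which no larger exponent is valid.*

*Proof.* Take a shortest sequence for $\mathcal S^*$, with direction spaces $V_0,V_1,\dots$. We may assume that it has at least two steps. The quadratic part of its $i$th exposing polynomial is a diagonal form plus $\mu_i(Ax)^TM(Ax)$. If $\mu_1=\mu_2=0$, Lemma 3.1 merges the first two steps. Hence the first index $k$ with $\mu_k\neq0$ is at most two.

The space $V_{k-1}$ is a coordinate subspace, say of dimension $\bar n$. Split it with one block for each of its $\bar n$ coordinates, and with the core $C$ spanned by the restricted rows of $A$. Put $\bar r:=\dim C\le r$. Apply Lemma 3.2 to step $k$, with $H_0=\mu_k(Ax)^TM(Ax)$. Here $\beta=0$, so $\dim U'\le t$.

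The quadratic part of the $k$th exposing polynomial vanishes on $V_k$. Since $\mu_k\ne0$, every form in $\mathcal Q$ agrees there with a diagonal form. Thus $V_k$ has a splitting with core $U'$ and one block for each coordinate outside $T$ that is nonzero on $V_k$.

The common kernel of $C+U$ in $V_{k-1}$ has dimension $\bar n-\bar r-|T|+t$. It lies in $V_k$ and is annihilated by $U$, so
$$
\dim V_k\ge\dim U'+\bar n-\bar r-|T|+t .
$$
The new splitting therefore has defect at most $\bar r-t$ and potential at most $2\bar r-t$. Lemma 3.3 gives
$$
\operatorname{sd}(\mathcal S^*)\le k+2\bar r-t+1 .
$$
This is at most $2r+2$ unless $k=2$, $\bar r=r$, and $t=0$. In that case, Lemma 3.2(b) shows that $\mu_2M\succeq0$ and that the diagonal coefficients of the coordinates of $V_1$ are nonnegative. Lemma 3.1 would then merge the first two steps. This proves the upper bound, and (5) gives the distance estimate.

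For sharpness, take $r$ ordinary links of length three that share only the hub $u$, and one further variable $x_*$. Consider
$$
\min\ \sum_{j=1}^ry_j^2\quad\text{subject to}\quad p_j+\sigma_{j-1}=0\ \ (j=1,\dots,r),\qquad x_*=\sigma_r ,
$$
where $\sigma_0=0$. The point $x=0$ is feasible, so $f^*=0$. By induction using (11), row $*$ of every optimal matrix is zero.

Set $x_*=\delta_r:=\delta$, and give $u$ and all unused variables the value $1/2$. For $j=r,\dots,2$, set $v:=u-\delta_j$ and $z:=(u+v+w)/2$ in link $j$, and choose $w$ to satisfy (16). A solution with $w=O(\delta_j^4)$ exists by the intermediate value theorem. Indeed, the right-hand side of (16) is nonnegative at $w=0$ and is $O(\delta_j^2+w)$, while $\varphi(w)\ge\sqrt w/2$ for small $w$. By (15), $\langle y_j^2,Y[x]\rangle=0$. Put $\delta_{j-1}:=w=-p_j(x)$.

Treat link $1$ as in Theorem 5.1. Then $Y[x]$ is feasible, and its objective value is
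$$O(\delta_1^8)=O\big(\delta^{8\cdot4^{r-1}}\big)=O\big((\sqrt\delta)^{2^{2r+2}}\big).$$
Its distance from $\mathcal S^*$ is at least $\sqrt\delta/4$. No larger exponent is therefore valid, and (5) forces $\operatorname{sd}(\mathcal S^*)\ge2r+2$. $\square$

### 5.3 Testing Slater's condition

The *sum-of-square-roots problem* asks whether $\sum_{i=1}^k\sqrt{a_i}\le c$ for given positive integers $a_1,\dots,a_k,c$. Its polynomial-time solvability is a long-standing question [1], and its reduction to general semidefinite programming is classical [3]. The reduction already works for the smallest positive rank in our class.

**Proposition 5.3.** *The sum-of-square-roots problem reduces in polynomial time to deciding whether Slater's condition fails for the Shor relaxation of a binary-feasible integer system of linear equations and one equation with rank-one quadratic part.*

*Proof.* We may assume that $k\ge2$ and $c^2>\sum_ia_i$, since the other cases are immediate. Consider
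$$
x_i=a_ix_{k+1}\quad(i=1,\dots,k),\qquad(x_1+\dots+x_k)^2=c^2x_{k+1},
$$
which is satisfied by $x=0$. If $Y\succ0$ is feasible and $\tau:=Y_{k+1,k+1}$, then
$$
c^2\tau=\sum_{i,j=1}^kY_{ij}<\sum_{i,j=1}^k\sqrt{Y_{ii}Y_{jj}}=\tau\Big(\sum_i\sqrt{a_i}\Big)^2 .
$$
Thus $c<\sum_i\sqrt{a_i}$.

Conversely, assume this inequality, and put $x:=\tau(a_1,\dots,a_k,1)$ for small $\tau>0$. Define
$$Y^\circ:=\tbinom1x\tbinom1x^T+\operatorname{Diag}\big(0,\varphi(x_1)^2,\dots,\varphi(x_{k+1})^2\big)\succ0.$$
Both $Y^\circ$ and $Y[x]$ satisfy the normalization, arrow, and linear constraints. As $\tau\to0$, the quantity $\tau^{-1}\sum_{i,j=1}^kY_{ij}$ tends to $\sum_ia_i<c^2$ for $Y^\circ$, and to $(\sum_i\sqrt{a_i})^2>c^2$ for $Y[x]$. For small $\tau$, a strict convex combination of these two matrices is therefore feasible and positive definite. $\square$

## 6 Conclusion

The values $1$ and $n$ found in [4] are the endpoints of one formula. Among nonempty Shor relaxations of type $(G,r)$, the largest singularity degree is $\min\{n,\rho(G)+3r+1\}$, and it is attained by binary-feasible equations with bounded integer coefficients. Sparsity affects this worst case only through the number of components of $G$, so even a path allows singularity degree $n$. Diagonal-plus-rank-$r$ constraints, in contrast, have an error-bound exponent independent of the dimension. The one-step bound itself does not extend to rank one, where four steps can be necessary and testing Slater's condition is at least as hard as comparing a sum of square roots with an integer.

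## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, *On the complexity of numerical analysis*, SIAM J. Comput., 38 (2009), pp. 1987–2006.

[2] J. M. Borwein and H. Wolkowicz, *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc., 30 (1981), pp. 369–380.

[3] M. X. Goemans, *Semidefinite programming in combinatorial optimization*, Math. Program., 79 (1997), pp. 143–161.

[4] H. Hu, *On the singularity degree of Shor relaxations for 0–1 programs*, arXiv:2607.12476, 2026.

[5] H. Hu, *Sharp singularity-degree bounds for equality-generated SDP–RLT relaxations of binary programs*, arXiv:2608.29945, 2026.

[6] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program., 186 (2021), pp. 1–48.

[7] B. F. Lourenço, M. Muramatsu, and T. Tsuchiya, *Facial reduction and partial polyhedrality*, SIAM J. Optim., 28 (2018), pp. 2304–2326.

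[8] N. Z. Shor, *Quadratic optimization problems*, Soviet J. Comput. Systems Sci., 25 (1987), pp. 1–11.

[9] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[10] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim., 27 (2017), pp. 986–1009.
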